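# *Research Note*

Claude

*Autonomous unpublished manuscript*

# A Subcubic Algorithm and a Fine-Grained Classification for Tractable RCC-5

## Abstract

We ask how fast the tractable subclasses of the spatial algebra RCC-5 can be solved. For the largest of them, the best known worst-case bound has been the cubic bound of path consistency. We give a deterministic algorithm that decides satisfiability of $m$ formulae in $n$ variables in $O(m+n^{2.762})$ time. It also handles the maximal tractable subclass $\widehat{\mathcal H}_8$ of RCC-8. We then classify all subclasses of RCC-5. Those contained in one of four explicit classes are solvable in near-linear time. Every other subclass is either NP-complete, or solvable within the bound above and at least as hard as detecting a triangle in a graph.

## 1. Introduction

Tractable fragments of spatial calculi are studied because spatial databases are large. For large inputs, however, the degree of the polynomial matters. Jonsson and Drakengren (1997) showed that satisfiability for a subclass of RCC-5 is polynomial if the subclass lies in one of four algebras, $R_5^{28}$, $R_5^{20}$, $R_5^{17}$ and $R_5^{14}$, and NP-complete otherwise. The four algorithms behind this theorem are very unequal. Two run in linear time and one repeatedly identifies variables. The remaining algebra, $R_5^{28}$, is the only one containing all basic relations, and it is decided by path consistency in cubic time. In this article we ask how much of this difference is inherent.

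The cubic bound for $R_5^{28}$, and for its RCC-8 counterpart $\widehat{\mathcal H}_8$, is due to Renz and Nebel (1999). It is the bound listed for both classes in the survey of Dylla et al. (2017), and we know of no later improvement in the exponent. Methods based on chordal graphs (Sioutis & Koubarakis, 2012) are much faster on many sparse networks but remain cubic in the worst case. Fine-grained studies of these calculi have concentrated on the NP-hard cases (see Lagerkvist, Groven, & Eriksson, 2026). We prove the following for instances with $n$ variables and $m$ formulae.

- Satisfiability for $R_5^{28}$ and for $\widehat{\mathcal H}_8$ can be decided deterministically in $O(m+n^{2.762})$ time.

- Satisfiability for $R_5^{20}$, $R_5^{17}$, $R_5^{14}$ and one further class $\widetilde R_5^{20}$ can be decided in $O(m\log^2 m)$ time. Triangle detection reduces in linear time to every subclass of $R_5^{28}$ that lies in none of these four.

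The first result is the main one. Its difficulty comes from relations such as "disjoint from, or a proper part of". Such a relation turns an overlap into an inclusion, which creates new overlaps, and so on. We therefore have to maintain a transitive closure under up to $n^2$ insertions that are not known in advance. We exploit the fact that the reason for an inclusion between two regions is always found among their parts. This allows us to schedule the insertions by the number of known parts.

Section 2 contains the definitions. Section 3 solves an abstract closure problem in subcubic time, and Section 4 applies the solution to spatial reasoning. The classification is proved in Section 5, after which we discuss what remains open.

## 2. The RCC-5 and RCC-8 Algebras

In RCC-5, variables denote non-empty subsets of some set. The basic relations are $\mathtt{DR}$ (disjoint), $\mathtt{PP}$ (proper subset), $\mathtt{PPI}$ (proper superset), $\mathtt{EQ}$ (equal) and $\mathtt{PO}$ (none of these). A *relation* is a set of basic relations, read as a disjunction, and $R_5$ is the set of all 32 relations. For $\mathcal S\subseteq R_5$, the problem $\mathrm{RSAT}(\mathcal S)$ asks whether a finite set $\Theta$ of formulae $xRy$ with $R\in\mathcal S$ has a model. We write $V$ for the set of variables occurring in $\Theta$, and put $n=|V|$ and $m=|\Theta|$. Table 1 defines the subclasses we need.

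| Class | Contains $R$ iff |
|---|---|
| $R_5^{28}$ | $\mathtt{PO}\in R$ or $\{\mathtt{PP},\mathtt{PPI}\}\not\subseteq R$ |
| $R_5^{20}$ | $\mathtt{DR}\in R$ or $R\subseteq\{\mathtt{PO},\mathtt{EQ}\}$ |
| $\widetilde R_5^{20}$ | $\mathtt{PO}\in R$ or $R\subseteq\{\mathtt{DR},\mathtt{EQ}\}$ |
| $R_5^{17}$ | $\mathtt{EQ}\in R$ or $R=\varnothing$ |
| $R_5^{14}$ | $\{\mathtt{PP},\mathtt{PPI}\}\subseteq R$ or $R\subseteq\{\mathtt{PP},\mathtt{PPI},\mathtt{EQ}\}$ |

Table 1: Five subclasses of RCC-5.

**Theorem 2.1** (Jonsson & Drakengren, 1997) $\mathrm{RSAT}(\mathcal S)$ is polynomial if $\mathcal S$ is contained in $R_5^{28}$, $R_5^{20}$, $R_5^{17}$ or $R_5^{14}$, and NP-complete otherwise.

In RCC-8, variables denote non-empty regular closed subsets of some topological space. We use four predicates:

- $C(x,y)$: $x$ and $y$ meet;
- $O(x,y)$: their interiors meet;
- $P(x,y)$: $x\subseteq y$;
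- $N(x,y)$: $x\ne y$ and $x$ lies in the interior of $y$.

We call $C,O,P,N$ and the converses $P^\smile,N^\smile$ *atoms*, and identify each basic relation with the set of atoms it makes true:

$$\mathtt{DC}=\varnothing,\quad \mathtt{EC}=\{C\},\quad \mathtt{PO}=\{C,O\},\quad \mathtt{TPP}=\{C,O,P\},$$
$$\mathtt{NTPP}=\{C,O,P,N\},\quad \mathtt{EQ}=\{C,O,P,P^\smile\}.$$

The other two basic relations are the converses $\mathtt{TPPI}$ and $\mathtt{NTPPI}$. Relations and RSAT are defined as for RCC-5.

**Definition 2.2** (Renz & Nebel, 1999) The class $\widehat{\mathcal H}_8$ consists of the 148 relations $R$ satisfying the following conditions.

1. If $R$ meets both $\{\mathtt{TPP},\mathtt{NTPP}\}$ and $\{\mathtt{TPPI},\mathtt{NTPPI}\}$, then $\mathtt{PO}\in R$.
2. If $\mathtt{EQ},\mathtt{NTPP}\in R$ then $\mathtt{TPP}\in R$, and if $\mathtt{EQ},\mathtt{NTPPI}\in R$ then $\mathtt{TPPI}\in R$.

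The conditions say exactly that $b,b'\in R$ implies $b\cap b'\in R$. In particular, $\widehat{\mathcal H}_8$ is closed under converse and intersection of relations.

**Lemma 2.3** $\mathrm{RSAT}(R_5^{28})$ reduces to $\mathrm{RSAT}(\widehat{\mathcal H}_8)$ in linear time without new variables.

**Proof:** Replace $\mathtt{DR}$ by $\mathtt{DC},\mathtt{EC}$, replace $\mathtt{PP}$ by $\mathtt{TPP},\mathtt{NTPP}$, and treat $\mathtt{PPI}$ similarly. The resulting relations satisfy Definition 2.2. A model of the old instance is a model of the new one in the discrete topology. Taking interiors turns a model of the new instance into one of the old. □

Running times refer to a RAM with words of logarithmic length. Fix a constant $2<\omega<3$ such that the integer product of two $n\times n$ zero-one matrices can be computed in $O(n^\omega)$ time. Transitive closure then takes $O(n^\omega)$ time as well (Fischer & Meyer, 1971). Put

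$$\gamma=2+\frac{2}{5-\omega},$$

so that $\omega<\gamma<3$. We may take $\omega=2.372$ (Alman et al., 2025), which gives $\gamma<2.762$.

## 3. Transitive Closure with Local Requests

We begin with a problem in which arcs are supplied while their closure is being computed. In this section $\Omega$ is a set of $n$ elements. The *head* of a pair $(u,v)$ is $v$.

**Definition 3.1** A *local client* is a procedure that issues pairs in $\Omega^2$, called *requests*. It may issue any requests initially. After that it acts only when a pair $(x,w)$ is *reported* to it, and it may then issue requests $(u,v)$ with $w\in\{u,v\}$.

An algorithm *serves* the client if the following holds. Each pair is reported at most once, and only when it lies in the reflexive and transitive closure of the requests issued so far. On termination, every pair in that closure has been reported.

Our algorithm is shown in Figure 1. It stores the *rows* $Y_w=\{x\mid (x,w)\text{ has been reported}\}$. A request $(u,v)$ is *pending* as long as $u\notin Y_v$. Let $\Delta=\lceil n^{2/(5-\omega)}\rceil$. The algorithm works in *rounds* with thresholds $L=0,\Delta,2\Delta,\dots$. Within a round, $w$ is *small* if $|Y_w|\le L$ and *suspended* if $|Y_w|>L+\Delta$.

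```
 1  algorithm Close
 2  Y_w ← {w} and report (w,w), for every w
 3  for L = 0, Δ, 2Δ, ... as long as L < n do
 4     A_w ← Y_w and G_w ← the list (w), for every w
 5     while some pending request (u,v) has no suspended endpoint do
 6        for every unsuspended w with v ∈ Y_w do
 7           if u ∉ Y_w then
 8              for every g in G_u, in order, do
 9                 if g ∉ Y_w and w is not suspended then Add(g,w)
10     close the rows transitively and report the new pairs

 1  procedure Add(g,w)
 2  put g first in G_w if w is small, and last otherwise
 3  Y_w ← Y_w ∪ A_g and report the new pairs
```

Figure 1: An algorithm for serving a local client.

One execution of lines 6–9 is an *insertion* of $(u,v)$. It *visits* the elements $w$ selected in line 6.

**Lemma 3.2** Algorithm Close serves the client. At the start of each round and after each insertion, the following hold.

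1. $Y_w=\bigcup_{g\in G_w}A_g$. If $w$ is not small, the first entry $g$ of $G_w$ has $|A_g|>L$.
2. If $w$ is not suspended and $x\in Y_w$, then $Y_x\subseteq Y_w$.
3. Every pending request has an endpoint that is not small.

Moreover, for each $w$ there are at most $\Delta+1$ calls $\mathrm{Add}(\cdot,w)$ in a round.

**Proof:** At the start of a round the rows form a preorder, so (1) and (2) hold. Statement (3) holds at the start of the first round, since no element is small when $L=0$.

Consider an insertion of $(u,v)$. It changes neither $Y_u$ nor $G_u$. By (1) and the transitivity of $A$, $g\in Y_w$ implies $A_g\subseteq Y_w$. Hence a visited element $w$ receives only members of $Y_u$, and it receives all of them unless it becomes suspended. If $u\notin Y_w$, at least one call $\mathrm{Add}(\cdot,w)$ is made.

Suppose that a visited $w$ is small before the insertion. Then $v$ is small by (2), so $u$ is not small by (3). The first entry $g$ of $G_u$ therefore has $|A_g|>L$. Consequently $g\notin Y_w$, and the first call for $w$ is $\mathrm{Add}(g,w)$. This preserves (1), and shows that no element is small after a call has been made for it. As the client is local, (3) is preserved too. Each call enlarges $Y_w$ and requires $|Y_w|\le L+\Delta$, which gives the bound $\Delta+1$. Every insertion makes a call for $v$, so the round terminates.

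For (2), let $w$ be unsuspended after the insertion, and let primes denote the new rows. If $v\in Y_w$, then $Y'_w=Y_w\cup Y_u$. Each $x$ in this set has $Y_x\subseteq Y_w\cup Y_u$, so $Y'_x\subseteq Y_x\cup Y_u\subseteq Y'_w$. If $v\notin Y_w$, then no $x\in Y_w$ has $v\in Y_x$, and none of these rows changes.

When the loop in line 5 ends, every pending request has a suspended endpoint. By (2), line 10 changes only the rows of suspended elements, so the requests it provokes also have a suspended endpoint. This is (3) for the next round. In the last round nothing is suspended. Thus no request remains pending and the rows are transitively closed. Finally, every reported pair has been derived from earlier requests by reflexivity and transitivity. □

We now turn to the running time. Two of the devices below are standard: periodic rebuilding by matrix multiplication, as in dynamic transitive closure (Demetrescu & Italiano, 2005), and locating witnesses block by block (Czumaj, Kowaluk, & Lingas, 2007).

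**Theorem 3.3** A local client can be served in $O(n^\gamma)$ time, in addition to the time used by the client.

**Proof:** There are $d=\lceil n/\Delta\rceil$ rounds. Duplicate requests are discarded. The others are kept in a queue, and a request found to have a suspended endpoint is postponed to the next round. For each $v$ we keep a list of the $w$ with $v\in Y_w$. These lists are rebuilt in every round, and suspended elements are deleted when encountered. This bookkeeping costs $O(n^2)$ per round.

*Rebuilding.* Split $\Omega$ into blocks $B_1,\dots,B_d$ of size at most $\Delta$. In line 4 we also compute all the numbers

$$K_j(g,w)=|(A_g\setminus A_w)\cap B_j|.$$

For each $j$ this is the product of an $n\times\Delta$ and a $\Delta\times n$ matrix. The cost is $O(d^3\Delta^\omega)$ per round, which also covers line 10. The total is $O(n^4\Delta^{\omega-4})$.

*Calls of Add.* We keep a list of $J_w=Y_w\setminus A_w$. To perform $\mathrm{Add}(g,w)$, copy the $d$ numbers $K_j(g,w)$. For each $x\in J_w$ that lies in $A_g$, decrease the number for the block of $x$ by one. The results are the numbers $|(A_g\setminus Y_w)\cap B_j|$, and we scan only the blocks where they are positive.

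A call thus costs $O(d+|J_w|)$, plus $O(\Delta)$ for each new pair. For fixed $w$, the sets $J_w$ from different rounds are disjoint. By Lemma 3.2, all calls together cost $O(n^3/\Delta+n^2\Delta)$. The list in line 8 has at most $\Delta+2$ entries and is traversed only if a call results. These traversals cost $O(n^2\Delta)$ in total.

*Visits.* It remains to count the visits, many of which may change nothing. The *classes* of a preorder are its maximal sets of mutually related elements. Fix a round, and let $\mu$ be the number by which it reduces the number of classes. We claim that each $w$ is visited at most $(\Delta+1)(\Delta+\mu)+1$ times in the round.

Consider the moment just before the last insertion that visits $w$. Let $X$ be the set of elements of $Y_w$ that are not small. Every earlier insertion of the round that visited $w$ has its head in $X$, so we may assume $X\neq\varnothing$. Choose $z\in X$ with $|Y_z|$ minimal. By Lemma 3.2(2), every $x\in X\cap Y_z$ has $Y_x=Y_z$, and $|Y_w\setminus Y_z|\le\Delta-1$. Hence $X$ meets at most $\Delta$ classes of the preorder at the end of the round. It therefore meets at most $\Delta+\mu$ classes of $A$.

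Now let $x$ and $v$ be in the same class of $A$. Between insertions, $Y_x=Y_v$ as long as $v$ is not suspended, again by Lemma 3.2(2). So every insertion with head $v$ makes a call $\mathrm{Add}(\cdot,x)$. At most $\Delta+1$ insertions can therefore have their head in a given class of $A$, which proves the claim.

The values of $\mu$ sum to less than $n$ over all rounds, so there are $O(n\Delta(d\Delta+n))=O(n^2\Delta)$ visits. The total time is $O(n^4\Delta^{\omega-4}+n^3/\Delta+n^2\Delta)=O(n^\gamma)$. □

## 4. A Subcubic Algorithm for $\widehat{\mathcal H}_8$ and $R_5^{28}$

Let $\Theta$ be an instance of $\mathrm{RSAT}(\widehat{\mathcal H}_8)$. By taking intersections and converses, we obtain in $O(m+n^2)$ time a single relation $R_{xy}\in\widehat{\mathcal H}_8$ for each pair, with $R_{yx}=R_{xy}^\smile$ and $R_{xx}\subseteq\{\mathtt{EQ}\}$. We reject if one of these relations is empty. Otherwise we define five sets of pairs. A pair $(x,y)$ belongs to a set if every member of $R_{xy}$ satisfies the condition below it.

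| $F$ | $M_O$ | $M_P$ | $M_E$ | $M_N$ |
|---|---|---|---|---|
| $C$ | $C\to O$ | $O\to P$ | $P^\smile\to P$ | $P\to N$ |

Note that $F$ and $M_O$ are reflexive and symmetric. Given a preorder $p$ on $V$, thought of as parthood, let ${\downarrow_p}y=\{x\mid p(x,y)\}$ and

$$C_p=p^\smile\circ F\circ p,\qquad N_p=p\circ(M_N\cap p)\circ p,$$
$$O_p=\bigl(p^\smile\circ(M_O\cap C_p)\circ p\bigr)\ \cup\ (C_p\circ N_p)\ \cup\ (N_p^\smile\circ C_p).$$

Here $(S\circ T)(x,z)$ means that $S(x,y)$ and $T(y,z)$ for some $y$. The following facts are immediate from the definitions.

- (a) $N_p\subseteq p\subseteq p^\smile\circ p\subseteq O_p\subseteq C_p$, and $O_p$ and $C_p$ are symmetric.
- (b) $Q\circ p\subseteq Q$ for each $Q\in\{N_p,p,O_p,C_p\}$. Also, $p\circ N_p\subseteq N_p$ and $C_p\circ N_p\subseteq O_p$.
- (c) The three relations are monotone in $p$. Whether they contain $(x,y)$ depends only on the restriction of $p$ to ${\downarrow_p}x\cup{\downarrow_p}y$.

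**Definition 4.1** A pair is *violated* in $p$ if it belongs to $(M_P\cap O_p)\cup(M_E\cap p^\smile)$ but not to $p$. The preorder $p$ is *closed* if no pair is violated. It is *$k$-closed* if every violated pair has an endpoint $x$ with $|{\downarrow_p}x|>k$.

By monotonicity there is a least closed preorder $p^*$. Let $b_{xy}$ be the set of atoms that hold of $(x,y)$ when $C,O,P,N$ are read as $C_{p^*},O_{p^*},p^*,N_{p^*}$. The next lemma recasts the Horn encoding of Renz and Nebel (1999), using a model in the style of Renz (2002). We prove it because we need this exact form.

**Lemma 4.2** $\Theta$ is satisfiable iff each $b_{xy}$ is a subset of some member of $R_{xy}$. In that case $\Theta$ has a model in which $b_{xy}$ is the basic relation between $x$ and $y$, for all $x,y$.

**Proof:** *only-if:* Take a model and let $p$ be inclusion between its regions. Then $C_p$ and $N_p$ are contained in the true relations $C$ and $N$. The same holds for $O_p$, since a regular closed set that meets an open set has an interior point in it. Hence $p$ is closed, so $p^*\subseteq p$, and all atoms of $b_{xy}$ are true in the model.

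*if:* By the hypothesis and (a), $b=b_{xy}$ is a basic relation. By construction, it satisfies each of the five conditions above, and each of their converse versions, that holds throughout $R_{xy}$.

Since $R_{xy}$ is closed under intersection, it has a least member $c\supseteq b$. Suppose $c\ne b$, and let $b'\subseteq c$ be a basic relation immediately above $b$. Then every member of $R_{xy}$ that contains $b$ contains $b'$. Up to converse, $(b,b')$ is one of

$$(\mathtt{DC},\mathtt{EC}),\ (\mathtt{EC},\mathtt{PO}),\ (\mathtt{PO},\mathtt{TPP}),\ (\mathtt{TPPI},\mathtt{EQ}),\ (\mathtt{TPP},\mathtt{NTPP}).$$

The corresponding one of the five conditions then holds throughout $R_{xy}$ but fails for $b$, a contradiction. So $b_{xy}\in R_{xy}$. In particular, $N_{p^*}$ is irreflexive.

For the rest of the proof, write $C,O,P,N$ for the relations obtained from $p^*$. Our space is a topological sum of copies of $[-1,1]$. The region of $z$ is the union of the closed halves specified here:

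| One copy for each | Left half lies in $z$ iff | Right half lies in $z$ iff |
|---|---|---|
| $(x,y)\in O$ | $P(x,z)$ or $P(y,z)$ | $P(x,z)$ or $P(y,z)$ |
| $(x,y)\in C$ | $P(x,z)$ or $N(y,z)$ | $P(y,z)$ or $N(x,z)$ |
| $x\in V$ | $P(x,z)$ | $N(x,z)$ |

These regions are non-empty and regular closed. We check the four predicates for a pair $z,z'$, using (a) and (b).

If $C(z,z')$, the regions share the midpoint of a copy of the second kind. Conversely, if both meet one copy, then each lies $P$-above a variable indexing that copy, and $C(z,z')$ follows.

If $O(z,z')$, the regions share a copy of the first kind. Conversely, if their interiors meet, they share a half. For the first and third kinds this gives $O(z,z')$ directly. For the second kind, either $z$ and $z'$ lie above a common variable or, up to symmetry, $P(x,z)$, $C(x,y)$ and $N(y,z')$ hold. Both cases give $O(z,z')$.

If $P(z,z')$, every half in $z$ is in $z'$. If $N(z,z')$, every copy that meets $z$ lies wholly in $z'$. Both converses follow from the copy of the third kind indexed by $z$. Lastly, $N(z,z')$ excludes $P(z',z)$ by irreflexivity, so the two regions are then distinct. □

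It remains to compute $p^*$. We cannot apply Theorem 3.3 directly, since a new overlap may depend on new parts of both regions at once. The next lemma deals with this by doubling.

**Lemma 4.3** Given a $k$-closed preorder $p\subseteq p^*$, a $(2k+1)$-closed preorder $p'\subseteq p^*$ can be computed in $O(n^\gamma)$ time.

**Proof:** Compute $C_p$ and $O_p$ by matrix multiplication. We define a client on the set

$$\Omega=V\cup\{c_x,\ o_x,\ x^+\mid x\in V\}$$

of $4n$ elements. Write $s\sqsubseteq t$ if $(s,t)$ has been reported. For $x,y\in V$, the statements $c_x\sqsubseteq y$, $o_x\sqsubseteq y$ and $x^+\sqsubseteq y$ will stand for $C(x,y)$, $O(x,y)$ and $N(x,y)$. Call a variable $a$ *heavy* if $|{\downarrow_p}a|>k$. The *anchor* $a(x)$ of a variable $x$ is the first heavy $a$, if any, for which $(a,x)$ is reported.

The initial requests are:

- $(x,y)$ and $(o_y,o_x)$ for $(x,y)\in p$;
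- $(c_x,y)$ for $(x,y)\in C_p$, and $(o_x,y)$ for $(x,y)\in O_p$;
- $(x,x^+)$ for $x\in V$.

For $x,y\in V$, the client then applies each of the following rules as soon as its premise becomes true.

1. If $c_x\sqsubseteq y$ and $(x,y)\in M_O$, request $(o_x,y)$.
2. If $c_x\sqsubseteq y^+$, request $(o_x,y^+)$.
3. If $x\sqsubseteq y$ and $(x,y)\in M_N$, request $(x^+,y)$.
4. If $y\sqsubseteq x$ and $(x,y)\in M_E$, request $(x,y)$.
5. If $o_x\sqsubseteq y$ or $o_y\sqsubseteq x$, and $(x,y)\in M_P$, request $(x,y)$.
6. If $x$ and $y$ have anchors, $O_p(a(x),a(y))$ holds and $(x,y)\in M_P$, request $(x,y)$.

This client is local. It uses constant time per report and $O(n)$ time per anchor, so it can be served in $O(n^\gamma)$ time. Let $q\supseteq p$ be the restriction of the final relation $\sqsubseteq$ to $V$.

To analyse $q$, extend any preorder $r\supseteq p$ on $V$ to a relation $\hat r$ on $\Omega$ by listing the set $D(t)$ of elements below each $t$:

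$$\begin{aligned}
D(y)&=\{x\mid r(x,y)\}\cup\{c_x\mid C_r(x,y)\}\cup\{o_x\mid O_r(x,y)\}\cup\{x^+\mid N_r(x,y)\},\\
D(y^+)&=D(y)\cup\{y^+\}\cup\{o_x\mid C_r(x,y)\},\\
D(o_y)&=\{o_x\mid r(y,x)\},\qquad D(c_y)=\{c_y\}.
\end{aligned}$$

By (a) and (b), $\hat r$ is a preorder. It contains the initial requests and is closed under rules 1–3.

*Claim 1: $q\subseteq p^*$.* Take $r=p^*$. Since $p^*$ is closed, rules 4–6 also lead from premises in $\hat r$ to requests in $\hat r$. For rule 6 this uses $O_p\subseteq O_r$ together with (a) and (b). By induction on time, all requests and reports lie in $\hat r$.

Let $U$ be the set of variables that never receive an anchor. No member of $U$ is heavy, and $y\in U$ implies ${\downarrow_q}y\subseteq U$.

*Claim 2: ${\downarrow_q}y={\downarrow_p}y$ for all $y\in U$.* Let $W$ consist of all $x$ and $x^+$ with $x\in U$, and all $c_x$ and $o_x$ with $x\in V$. Inspection shows that a request with its head in $W$ has both endpoints in $W$. (For rule 3, use $x\sqsubseteq y$.) We show by induction on time that all requests and reports with head in $W$ lie in $\hat p$.

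Such a report follows from a chain of earlier requests inside $W$, so it lies in $\hat p$. The initial requests lie in $\hat p$. In rules 1–3 the premise has the same head as the request, so the induction hypothesis applies. In rules 4 and 5 we have $x,y\in U$, so the premise lies in $\hat p$. Then $(x,y)$ is either in $p$ or violated in $p$. The latter is impossible, as $p$ is $k$-closed and neither endpoint is heavy. Rule 6 has no head in $W$. This proves the claim.

*Claim 3: If $x\in U$ and $O_q(x,y)$, then $o_x\sqsubseteq y$.* Claim 2 gives the following fact.

($*$) If $z\in U$ and $C_q(z,w)$, then $C_p(z,w')$ for some variable $w'\sqsubseteq w$. In particular, $c_z\sqsubseteq w$.

We consider the three terms in the definition of $O_q$.

- Suppose $q(z,x)$, $(z,w)\in M_O\cap C_q$ and $q(w,y)$. Then $z\in U$ and $p(z,x)$. By ($*$) and rule 1, $o_x\sqsubseteq o_z\sqsubseteq w\sqsubseteq y$.
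- Suppose $(x,y)\in C_q\circ N_q$. Then $C_q(x,w)$ and $q(w',y)$ for some $(w,w')\in M_N\cap q$. By ($*$), $c_x\sqsubseteq w\sqsubseteq w^+$. Rules 2 and 3 give $o_x\sqsubseteq w^+\sqsubseteq w'\sqsubseteq y$.
- Suppose $N_q(z,x)$ and $C_q(z,y)$. Then $z\in U$, and $N_p(z,x)$ by Claim 2. By ($*$), $C_p(z,w')$ for some $w'\sqsubseteq y$. Hence $O_p(x,w')$, and $o_x\sqsubseteq w'\sqsubseteq y$.

*Claim 4: If $(x,y)$ is violated in $q$, then $|{\downarrow_q}x\cup{\downarrow_q}y|\ge 2k+2$.* The pair was never requested. By rule 4, it must lie in $M_P\cap O_q$. By Claim 3, the symmetry of $O_q$ and rule 5, both $x$ and $y$ have anchors. By rule 6, $O_p(a(x),a(y))$ fails. Hence ${\downarrow_p}a(x)$ and ${\downarrow_p}a(y)$ are disjoint by (a). Each has more than $k$ elements, which proves the claim.

Now add to $q$ all pairs violated in $q$, and let $p'$ be the transitive closure. This takes $O(n^\omega)$ time, and $p'\subseteq p^*$ by Claim 1 and monotonicity.

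Suppose that $(x,y)$ is violated in $p'$ and that ${\downarrow_{p'}}x$ and ${\downarrow_{p'}}y$ have at most $2k+1$ elements each. By Claim 4, neither set contains the head of an added pair. Thus ${\downarrow_{p'}}z={\downarrow_q}z$ for every $z$ in either set. By (c), the pair $(x,y)$ is violated in $q$, so it was added. This is a contradiction, and $p'$ is $(2k+1)$-closed. □

**Theorem 4.4** $\mathrm{RSAT}(\widehat{\mathcal H}_8)$ and $\mathrm{RSAT}(R_5^{28})$ can be solved deterministically in $O(m+n^\gamma\log n)$ time, and hence in $O(m+n^{2.762})$ time. For a satisfiable instance, the basic relations between all pairs of variables in some model are found within the same bound.

**Proof:** The identity relation is $0$-closed and contained in $p^*$. After $\lceil\log_2(n+1)\rceil$ applications of Lemma 4.3 we have an $n$-closed preorder contained in $p^*$. It is closed, so it equals $p^*$. We compute the sets $b_{xy}$ by matrix multiplication and apply Lemma 4.2. The result for $R_5^{28}$ follows by the translation in Lemma 2.3. □

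## 5. Classification of RCC-5

Let $R_L=\{R_5^{20},\widetilde R_5^{20},R_5^{17},R_5^{14}\}$. The classification requires one more upper bound and one reduction.

**Lemma 5.1** For each $\mathcal S\in R_L$, $\mathrm{RSAT}(\mathcal S)$ can be solved in $O(m\log^2m)$ time.

**Proof:** Jonsson and Drakengren (1997, Theorem 3.4 and Lemmata 3.15–3.16) give linear-time algorithms for $R_5^{17}$ and for the class consisting of $\{\mathtt{PP},\mathtt{EQ}\}$ and all supersets of $\{\mathtt{PP},\mathtt{PPI}\}$. The latter generates $R_5^{14}$ by converse and intersection, so $R_5^{14}$ takes linear time too.

Their algorithm for $R_5^{20}$ also works for $\widetilde R_5^{20}$. Both classes are closed under converse and intersection, and every member other than $\varnothing$ and $\{\mathtt{EQ}\}$ contains $\mathtt{DR}$ or $\mathtt{PO}$. We repeatedly intersect formulae on the same pair and identify variables related by $\{\mathtt{EQ}\}$. We reject if $\varnothing$ or a loop without $\mathtt{EQ}$ appears, and we delete the other loops. These steps preserve satisfiability and unsatisfiability.

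If the process ends without rejection, choose $\mathtt{DR}$ or $\mathtt{PO}$ from each remaining formula. Give each variable a private point, and give each pair for which $\mathtt{PO}$ was chosen a point shared by those two variables only. This is a model.

For the time bound we use the smaller-half method, as in congruence closure (Downey, Sethi, & Tarjan, 1980). Each variable keeps its formulae in a balanced search tree indexed by the other endpoint. When two variables are identified, we move the formulae of the one representing fewer original variables. Each formula is moved $O(\log n)$ times, at a cost of $O(\log n)$ per move. □

**Definition 5.2** $\mathrm{RSAT}(\mathcal S)$ is *triangle-hard* if any graph with $\ell$ vertices and $e$ edges can be transformed in linear time into an instance with $O(\ell)$ variables and $O(e)$ formulae that is satisfiable iff the graph has no triangle.

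**Lemma 5.3** If $\mathcal S\subseteq R_5^{28}$ is contained in no member of $R_L$, then $\mathrm{RSAT}(\mathcal S)$ is triangle-hard.

**Proof:** Converse and intersection need no new variables, so we may assume that $\mathcal S$ is closed under them. By Table 1, and after taking converses where necessary, $\mathcal S$ contains:

- $R_1\notin R_5^{20}$, which contains $\mathtt{PP}$ but not $\mathtt{DR}$;
- $R_2\notin\widetilde R_5^{20}$, which contains $\mathtt{PP}$ but not $\mathtt{PO}$;
- $R_3\notin R_5^{14}$, which meets $\{\mathtt{DR},\mathtt{PO}\}$ and omits $\mathtt{PP}$;
- $R_4\notin R_5^{17}$, which is non-empty and omits $\mathtt{EQ}$.

As $R_2\in R_5^{28}$, it omits $\mathtt{PPI}$. So $R_1\cap R_2$ is $\{\mathtt{PP}\}$ or $\{\mathtt{PP},\mathtt{EQ}\}$. If $\{\mathtt{PP}\}\in\mathcal S$, let $E=\{\mathtt{PP}\}$ and $K=R_3$. Otherwise let $E=\{\mathtt{PP},\mathtt{EQ}\}$ and $K=R_4$. In the second case $R_4\subseteq\{\mathtt{DR},\mathtt{PO}\}$, since otherwise $E\cap R_4$ or $E\cap R_4^\smile$ would be $\{\mathtt{PP}\}$. In both cases $E$ is transitive and contains $\mathtt{PP}$, while $K$ meets $\{\mathtt{DR},\mathtt{PO}\}$ and is disjoint from $E$.

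We use the usual three-layer encoding of a graph. Take variables $v_1,v_2,v_3$ for each vertex $v$. For each ordered pair $(u,v)$ of adjacent vertices, take the formulae

$$u_1\,E\,v_2,\qquad u_2\,E\,v_3,\qquad u_1\,K\,v_3.$$

A triangle $u,w,v$ forces $u_1Ev_3$ by transitivity, contradicting $u_1Kv_3$.

Suppose there is no triangle. Let $I(v_1)=\{v_1\}$, and let $I(v_{i+1})$ consist of $v_{i+1}$ and the elements of all $I(u_i)$ with $u$ adjacent to $v$. The $E$-formulae hold as $\mathtt{PP}$. Adjacent vertices $u,v$ have no common neighbour, so $I(u_1)$ and $I(v_3)$ are disjoint. Thus $I$ is a model if $\mathtt{DR}\in K$. Otherwise we add one new point to all regions, as in Theorem 4.1 of Jonsson and Drakengren (1997). This preserves $\mathtt{PP}$ and turns $\mathtt{DR}$ into $\mathtt{PO}$. □

We can now put the results together.

**Theorem 5.4** Let $\mathcal S\subseteq R_5$.

1. If $\mathcal S$ is contained in a member of $R_L$, then $\mathrm{RSAT}(\mathcal S)$ is solvable in $O(m\log^2m)$ time.
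2. If not, and $\mathcal S\subseteq R_5^{28}$, then $\mathrm{RSAT}(\mathcal S)$ is triangle-hard and solvable in $O(m+n^{2.762})$ time.
3. In all other cases, $\mathrm{RSAT}(\mathcal S)$ is NP-complete.

**Proof:** Part 1 is Lemma 5.1. Part 2 follows from Lemma 5.3 and Theorem 4.4, and part 3 from Theorem 2.1. □

No member of $R_L$ contains another, so we obtain the following.

**Corollary 5.5** Assume that $\mathrm P\ne\mathrm{NP}$ and that triangles in graphs with $e$ edges cannot be detected in $e^{1+o(1)}$ time. Then the four members of $R_L$ are exactly the maximal subclasses of RCC-5 whose satisfiability problem is solvable in $m^{1+o(1)}$ time.

The assumption on triangles is a standard conjecture (Abboud & Vassilevska Williams, 2014).

## 6. Discussion

The algorithm of Theorem 4.4 relies on fast matrix multiplication, and we do not claim that it beats path consistency in practice. This reliance has an explanation. Vassilevska Williams and Williams (2018) showed by a combinatorial reduction that any $O(n^{3-\varepsilon})$ algorithm for triangle detection yields a truly subcubic algorithm for Boolean matrix multiplication. By Lemma 5.3, any truly subcubic algorithm for a class in part 2 of Theorem 5.4 yields one as well. Better multiplication algorithms improve our bound directly. For instance, the exponent $9/4$ announced by OpenAI (2026) would give $O(m+n^{2.728})$.

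The bound of Theorem 4.4 also applies to deciding whether an instance $\Theta$ over $R_5^{28}$ or $\widehat{\mathcal H}_8$ entails a single formula $xRy$. It suffices to test $\Theta\cup\{x\{B\}y\}$ for each basic relation $B\notin R$. Our algorithm does not compute the strongest entailed relation for all pairs simultaneously.

Two questions are left open. The first is the gap between our exponent $\gamma$ and the exponent $\omega$ achievable for triangle detection. The second concerns $\mathcal C_8$ and $\mathcal Q_8$, the other maximal tractable subclasses of RCC-8 that contain the basic relations (Renz, 1999). Both contain relations that violate Definition 2.2, so Lemma 4.2 does not apply to them.

## 7. Conclusions

Satisfiability for $R_5^{28}$ and $\widehat{\mathcal H}_8$ does not require cubic time, and all four maximal tractable subalgebras of RCC-5 have truly subcubic algorithms. Each subclass of these four algebras is solvable in near-linear time or is triangle-hard, and four containment tests determine which case applies.

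## References

Abboud, A., & Vassilevska Williams, V. (2014). Popular conjectures imply strong lower bounds for dynamic problems. In *Proc. FOCS 2014*.

Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., & Zhou, R. (2025). More asymmetry yields faster matrix multiplication. In *Proc. SODA 2025*.

Czumaj, A., Kowaluk, M., & Lingas, A. (2007). Faster algorithms for finding lowest common ancestors in directed acyclic graphs. *Theoretical Computer Science, 380*.

Demetrescu, C., & Italiano, G. F. (2005). Trade-offs for fully dynamic transitive closure on DAGs: Breaking through the $O(n^2)$ barrier. *Journal of the ACM, 52*.

Downey, P. J., Sethi, R., & Tarjan, R. E. (1980). Variations on the common subexpression problem. *Journal of the ACM, 27*.

Dylla, F., et al. (2017). A survey of qualitative spatial and temporal calculi: Algebraic and computational properties. *ACM Computing Surveys, 50*. arXiv:1606.00133.

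Fischer, M. J., & Meyer, A. R. (1971). Boolean matrix multiplication and transitive closure. In *Proc. 12th Symposium on Switching and Automata Theory*.

Jonsson, P., & Drakengren, T. (1997). A complete classification of tractability in RCC-5. *Journal of Artificial Intelligence Research, 6*. arXiv:cs/9706102.

Lagerkvist, V., Groven, J., & Eriksson, L. (2026). Towards single exponential time for temporal and spatial reasoning: A study via redundancy and dynamic programming. arXiv:2605.21267.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Renz, J. (1999). Maximal tractable fragments of the region connection calculus: A complete analysis. In *Proc. IJCAI-99*.

Renz, J. (2002). A canonical model of the region connection calculus. *Journal of Applied Non-Classical Logics, 12*.

Renz, J., & Nebel, B. (1999). On the complexity of qualitative spatial reasoning: A maximal tractable fragment of the region connection calculus. *Artificial Intelligence, 108*. Conference version in *Proc. IJCAI-97*.

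Sioutis, M., & Koubarakis, M. (2012). Consistency of chordal RCC-8 networks. In *Proc. ICTAI 2012*.

Vassilevska Williams, V., & Williams, R. R. (2018). Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM, 65*.
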